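\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\alg}[1]{\textsf{\small #1}}
\newcommand{\serv}{\mathrm{serv}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\nl}[1]{\|#1\|_{\lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Compressed Communication for Variational Inequalities,\\ with One Short Proof for Unbiased and Contractive Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
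Distributed solvers for variational inequalities can save communication by compressing their messages. The basic guarantees for such solvers are due to Beznosikov, Richt\'arik, Diskin, Ryabinin and Gasnikov. They cover two methods, \alg{MASHA1} (unbiased compressors) and \alg{MASHA2} (contractive compressors), in the strongly monotone, monotone and Minty regimes. The original proofs are long and treat the two methods separately. We derive all six guarantees from one identity and one estimate. The identity holds because, in both methods, the sum of the error-corrected iterate and the reference point takes an unbiased operator step. The estimate handles error feedback by the triangle inequality in a norm on sequences. The proof is self-contained, covers bidirectional compression, and allows stepsizes at least as large as the original ones. We also correct the explicit linear rate of \alg{MASHA1} in a corner of its parameter range where it is false as printed.
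\end{abstract}

\section{Introduction}

\subsection{Variational inequalities on many devices}

Minimization problems, saddle point problems and many games can be written as variational inequalities (VIs). If the operator of a VI is spread over many devices, exchanging its values may cost more than computing them. In minimization, a standard remedy is lossy compression of the messages \cite{seide,qsgd}. For VIs, compression has to be combined with an extrapolation step of Extra Gradient type \cite{korpelevich}, and the analysis must control how the two interact.

\subsection{Unbiased and contractive compressors}

A random map $Q:\R^d\to\R^d$ is \emph{unbiased} with parameter $q\ge1$ if
\begin{equation}\label{eq:Q}
\E Q(v)=v,\qquad \E\|Q(v)\|^2\le q\|v\|^2\qquad\text{for all }v.
\end{equation}
A possibly random map $C:\R^d\to\R^d$ is \emph{contractive} with parameter $\delta\ge1$ if
\begin{equation}\label{eq:C}
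\E\|C(v)-v\|^2\le(1-1/\delta)\|v\|^2\qquad\text{for all }v.
\end{equation}
Rand$k$ and Top$k$ are the usual examples. Contractive compressors are run with \emph{error feedback}: the part of a message that was not sent is added to the next one \cite{seide,stich18}.

\subsection{Towards a short analysis}

Beznosikov et al.\ \cite{masha} introduced \alg{MASHA1} for the class \eqref{eq:Q} and \alg{MASHA2} for the class \eqref{eq:C}. Their main results are Theorems 4.1 and 4.3 of \cite{masha}, stated in full there as Theorems D.1 and E.1.

Both methods build on the variance-reduced Extra Gradient of Alacaoglu and Malitsky \cite{am}, whose analysis is the shortest we know for a method of this type with unbiased noise. To bound the gap, it applies a lemma from \cite{njls} on exchanging maximum and expectation to two separate noise terms. It then controls the resulting variances by a descent inequality at a solution. The proofs in \cite{masha} follow this plan, once for each method. They add a further chain of estimates for the Minty case, and for \alg{MASHA2} they unroll two coupled error recursions into double sums.

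Later papers have other aims. The unified analysis in \cite{unified} assumes unbiased estimators, and \cite{optimistic} studies a different algorithm under data similarity. The recent paper \cite{vfl} still uses separate proofs for the two classes of compressors. We know of no earlier simplification of the analysis of \alg{MASHA2}.

\section{Summary of Contributions}

\begin{quote}
\emph{We prove the main theorems of \cite{masha}, for both methods and all three regimes, by a single argument that uses no outside result.}
\end{quote}

\subsection{One identity for two methods}

Each method keeps an iterate $z^k$ and a reference point $w^k$, and evaluates the operator $F$ at a trial point $x^k$. Let $\hat z^k$ be the iterate corrected by the error not yet sent. Negative momentum pulls the iterate towards $w^k$, while the random refresh pulls the reference point towards $z^k$. On average the two pulls cancel:
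\[
\hat z^{k+1}+w^{k+1}=\hat z^k+w^k-\gamma F(x^k)+\text{centered noise}.
\]
The increment of the potential $\Phi_k(u)=\|\hat z^k-u\|^2+\|w^k-u\|^2$ is affine in $u$, and its slope depends only on the increment of this sum. So it is enough to estimate the increment at the one point $u=x^k$. That estimate involves no monotonicity and no solution.

\subsection{One estimate for three regimes}

At $u=x^k$ the potential drops, on average over the run, by a fixed fraction of
\[
\gamma^2\|F(w^k)\|^2+\text{(variance of the refresh of $w^k$)}.
\]
The first term is the convergence criterion of the Minty case. The second pays for the refresh noise in the gap bound. The monotone case therefore needs no auxiliary sequence and no second pass through an inequality at a solution.

\subsection{Bidirectional compression by composition}

In a suitable norm on sequences, error feedback amplifies its input by a factor $O(\delta)$ (Lemma~\ref{lem:ef}). The server receives the output of the devices, so the two factors multiply. This replaces the coupled recursions and the double sums.

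\subsection{Relation to earlier ideas}

The potential, the corrected iterate and the second moment bound \eqref{eq:h} are those of \cite{masha}. Potentials of this form and the variance of the refresh appear in \cite{am}, and corrected iterates go back to \cite{mania,stich18}. Geometric weights are used for error feedback in \cite{stich19,masha}. Treating a weighted sum as a norm and multiplying gains is the small-gain method \cite{zames}, used in distributed optimization in \cite{diging}. Our treatment of the maximum in the gap is an elementary Euclidean form of the lemma from \cite{njls}. Our contribution is to organize the proof around the sum $\hat z^k+w^k$ and to reduce all cases to Lemma~\ref{lem:key}. The improved constants (Table~\ref{tab}) are a by-product.

\section{Problem Formulation and Assumptions}

\subsection{Problem formulation}

Device $m\in\{1,\dots,M\}$ holds an operator $F_m:\R^d\to\R^d$. With $F=\frac1M\sum_mF_m$, the task is to find $z^*$ satisfying
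\[
\la F(z^*),z-z^*\ra\ge0\qquad\text{for all }z\in\R^d.
\]
As in \cite{masha}, there are no constraints, so this means $F(z^*)=0$.

\subsection{Assumptions}

\begin{assumption}[Lipschitzness]\label{as:lip}
Every $F_m$ is $L_m$-Lipschitz. We put $\tilde L^2=\frac1M\sum_mL_m^2$.
\end{assumption}

Since $\frac1M\sum_mL_m\le\tilde L$, the operator $F$ is $\tilde L$-Lipschitz.

\begin{assumption}[Monotonicity]\label{as:mon}
One of the following holds.

\textbf{(SM)} For some $\mu>0$ and all $z,u$, $\la F(z)-F(u),z-u\ra\ge\mu\|z-u\|^2$.

\textbf{(M)} For all $z,u$, $\la F(z)-F(u),z-u\ra\ge0$.

\textbf{(NM)} For some $z^*$ and all $z$, $\la F(z),z-z^*\ra\ge0$ (the Minty condition).
\end{assumption}

We set $\mu=0$ in cases (M) and (NM). In case (M), accuracy is measured by the gap on a compact set $\mathcal C$ \cite{nesterov}. We write
\[
\Gap(z)=\max_{u\in\mathcal C}\la F(u),z-u\ra,\qquad \Omega=\max_{u\in\mathcal C}\|z^0-u\|,\qquad R=\|z^0-z^*\|.
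\]

\section{MASHA}

Fix $\gamma>0$ and $\tau\in(0,1)$, and let $p=1-\tau$. Both methods start from $z^0=w^0$ and iterate
\begin{equation}\label{eq:alg}
x^k=\tau z^k+pw^k-\gamma F(w^k),\qquad z^{k+1}=x^k-g^k,\qquad
w^{k+1}=\begin{cases}z^k&\text{with probability }p,\\ w^k&\text{with probability }\tau.\end{cases}
\end{equation}
The point $x^k$ is called $z^{k+1/2}$ in \cite{masha}. The methods differ only in how $g^k$ is built from the differences $\Delta_m^k=F_m(x^k)-F_m(w^k)$. Each coin toss and each call of a compressor uses fresh independent randomness. We put $\bar x^K=\frac1K\sum_{k<K}x^k$.

\subsection{MASHA1: Unbiased Compressors}

The devices and the server use compressors \eqref{eq:Q} with parameters $q_m^\dev$ and $q^\serv$, and
\[
g^k=\gamma\,Q^\serv\Big(\frac1M\sum_mQ_m^\dev(\Delta_m^k)\Big).
\]
Let $C_q^2=\frac{q^\serv}{M^2}\sum_m\big(q_m^\dev L_m^2+(M-1)\tilde L^2\big)$.

\begin{theorem}\label{th:1}
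Let Assumptions \ref{as:lip} and \ref{as:mon} hold, and run \alg{MASHA1} with $\tau\in(0,1)$ and $\gamma\le\sqrt p/(2C_q)$. Then for every $K\ge1$:
\begin{itemize}
\item in case (SM) with $\gamma\mu\le p/2$,
\[
\E\big[\|z^K-z^*\|^2+\|w^K-z^*\|^2\big]\le
\begin{cases}2(1-\gamma\mu/2)^KR^2&\text{if }\gamma\mu\le\tau,\\[2pt]
\frac94(1+\gamma\mu/2)^{-K}R^2&\text{for every }\tau;\end{cases}
\]
\item in case (M), $\E\Gap(\bar x^K)\le2\Omega^2/(\gamma K)$;
\item in case (NM), $\frac1K\sum_{k<K}\E\|F(w^k)\|^2\le3R^2/(\gamma^2K)$.
\end{itemize}
\end{theorem}

The condition $\gamma\mu\le\tau$ is automatic for $\tau\ge1/3$. Theorem D.1 of \cite{masha} states the first (SM) bound without this condition, but its proof uses it when discarding a term with coefficient $\tau-\gamma\mu$. The condition cannot simply be dropped.

\begin{example}\label{ex}
Take $d=M=1$, $F(z)=z$ and no compression, so that $\mu=C_q=1$. Let $\tau=0.1$, $\gamma=0.45$ and $z^0=1$. Then $\gamma\le\sqrt p/2$ and $\gamma\le p/2$. One step gives $w^1=1$ and $z^1=0.7525$, so $|z^1|^2+|w^1|^2>1.56$. However, $2(1-\gamma\mu/2)R^2=1.55$.
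\end{example}

The second (SM) bound shows that the complexity claimed in \cite{masha} is nevertheless correct for all $\tau$.

\subsection{MASHA2: Contractive Compressors}

The devices and the server use compressors \eqref{eq:C} with parameters $\delta^\dev$ and $\delta^\serv$. Starting from $e_m^0=e^0=0$, they compute
\begin{equation}\label{eq:ef}
\begin{aligned}
g_m^k&=C_m^\dev(e_m^k+\gamma\Delta_m^k),&\qquad e_m^{k+1}&=e_m^k+\gamma\Delta_m^k-g_m^k,\\
g^k&=C^\serv(e^k+\bar g^k),&\qquad e^{k+1}&=e^k+\bar g^k-g^k,
\end{aligned}
\end{equation}
where $\bar g^k=\frac1M\sum_mg_m^k$. This is the full listing in Appendix E of \cite{masha}, which is the version analyzed there. As in that paper, let $\hat z^k=z^k-e^k-\frac1M\sum_me_m^k$.

\begin{theorem}\label{th:2}
Let Assumptions \ref{as:lip} and \ref{as:mon} hold, and run \alg{MASHA2} with $\tau\in[\frac12,1)$ and $\gamma\le\sqrt p/(108\,\delta^\serv\delta^\dev\tilde L)$. Then for every $K\ge1$:
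\begin{itemize}
\item in case (SM) with $\gamma\mu\le p/2$, $\E\big[\|\hat z^K-z^*\|^2+\|w^K-z^*\|^2\big]\le2(1-\gamma\mu/2)^KR^2$;
\item in case (M), $\E\Gap(\bar x^K)\le2\Omega^2/(\gamma K)$;
\item in case (NM), $\frac1K\sum_{k<K}\E\|F(w^k)\|^2\le3R^2/(\gamma^2K)$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proof}. Taking the largest admissible stepsize gives the iteration complexities of \cite{masha}.

\begin{corollary}
Let $\Lambda=C_q$ for \alg{MASHA1} and $\Lambda=\delta^\serv\delta^\dev\tilde L$ for \alg{MASHA2}, with $\tau$ as in the theorems. The criteria above reach $\varepsilon$ in cases (SM) and (M), and $\varepsilon^2$ in case (NM), after
\[
O\Big(\Big[\frac1{1-\tau}+\frac{\Lambda}{\mu\sqrt{1-\tau}}\Big]\log\frac{R^2}\varepsilon\Big),\qquad
O\Big(\frac{\Lambda\,\Omega^2}{\varepsilon\sqrt{1-\tau}}\Big),\qquad
O\Big(\frac{\Lambda^2R^2}{\varepsilon^2(1-\tau)}\Big)
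\]
iterations, respectively.
\end{corollary}

The short statements in \cite{masha} write $R^2$ in the middle bound, which presumes $\Omega=O(R)$. The full statements there contain $\Omega^2$, as ours do.

\section{Conclusion}

After passing to the sum $\hat z^k+w^k$, the two methods differ in the proof of a single inequality, and the three regimes are three short deductions from it. The argument uses the absence of constraints. We have not treated the finite-sum and partial participation variants in the appendices of \cite{masha}.

\begin{thebibliography}{99}\small
\bibitem{am} A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. \emph{COLT}, 2022. arXiv:2102.08352.
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{optimistic} A. Beznosikov and A. Gasnikov. Compression and data similarity: Combination of two techniques for communication-efficient solving of distributed variational inequalities. arXiv:2206.09446, 2022.
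\bibitem{unified} A. Beznosikov, A. Gasnikov, K. Zainulina, A. Maslovskiy and D. Pasechnyuk. A unified analysis of variational inequality methods: Variance reduction, sampling, quantization and coordinate descent. arXiv:2201.12206, 2022.
\bibitem{vfl} A. Beznosikov, G. Kormakov, A. Grigorievskiy et al. Exploring new frontiers in vertical federated learning: The role of saddle point reformulation. arXiv:2602.15996, 2026.
\bibitem{masha} A. Beznosikov, P. Richt\'arik, M. Diskin, M. Ryabinin and A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. \emph{NeurIPS}, 2022. arXiv:2110.03313.
\bibitem{korpelevich} G. M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 27, 2017.
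\bibitem{diging} A. Nedi\'c, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem{nesterov} Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Math. Program.}, 109, 2007.
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem{stich18} S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem{stich19} S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
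\bibitem{zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control}, 11, 1966.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Table Comparing the Statements}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Theorems D.1 and E.1 of \cite{masha} compared with Theorems \ref{th:1} and \ref{th:2}. Here $L$ is the Lipschitz constant of $F$. The (SM) bound is the same in both papers, apart from the correction for $\gamma\mu>\tau$ that Example~\ref{ex} makes necessary.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & & In \cite{masha} & Here\\
\midrule
\alg{MASHA1} & $\sqrt p/\gamma$ at least & $2C_q$, and $2C_q+4\tilde L$ in (M) & $2C_q$\\
 & (M) bound times $\gamma K$ & $2\Omega^2+6R^2$ & $2\Omega^2$\\
 & (NM) bound times $\gamma^2K$ & $16R^2$ & $3R^2$\\
\midrule
\alg{MASHA2} & $\tau$ at least & $3/4$ & $1/2$\\
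 & $\sqrt p/\gamma$ at least & $2L+165\,\delta^\serv\delta^\dev\tilde L$ & $108\,\delta^\serv\delta^\dev\tilde L$\\
 & $\gamma\mu$ at most & $p/8$ & $p/2$\\
 & (M) bound times $\gamma K$ & $2\Omega^2+4R^2$ & $2\Omega^2$\\
 & (NM) bound times $\gamma^2K$ & $32R^2$ & $3R^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Basic Facts}

Fix $K$ and put $\lambda=1-\gamma\mu/2$. Thus $\lambda=1$ in cases (M) and (NM). Sums over $k$ run from $0$ to $K-1$. For a random sequence $a=(a^k)$, let
\[
\nl{a}^2=\sum_k\lambda^{-k}\,\E\|a^k\|^2 .
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. By induction on $k$, all sequences generated by the methods have finite norm.

\begin{lemma}[Gain of error feedback]\label{lem:ef}
Let $C$ satisfy \eqref{eq:C}. Given an input sequence $a$, let $e^0=0$, $g^k=C(e^k+a^k)$ and $e^{k+1}=e^k+a^k-g^k$. If $\lambda\ge1-\frac1{3\delta}$, then
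\[
\nl e\le(3\delta-1)\nl a,\qquad \nl g\le6\delta\nl a .
\]
\end{lemma}

\begin{proof}
Let $v=e+a$ and $\rho=1-\frac1{3\delta}$. Bernoulli's inequality gives $1-1/\delta\le\rho^3$, so $\E\|e^{k+1}\|^2\le\rho^3\,\E\|v^k\|^2$. Since $e^0=0$ and $\lambda\ge\rho$, shifting the index gives $\nl e\le\rho\nl v$. Hence $\nl v\le\rho\nl v+\nl a$, that is, $\nl v\le3\delta\nl a$. The bound on $e$ follows. Finally, $\nl{g-v}\le\nl v$ by \eqref{eq:C}, so $\nl g\le2\nl v$.
\end{proof}

\section{Proof of the Convergence of MASHA1 and MASHA2}\label{app:proof}

\subsection{The identity}

Write $\E_k$ for expectation given everything before iteration $k$. Define the unsent error $r^k$ and the intended correction $h^k$ by
\begin{align*}
&\text{\alg{MASHA1}:}&r^k&=0,&h^k&=g^k,\\
&\text{\alg{MASHA2}:}&r^k&=e^k+\tfrac1M\textstyle\sum_me_m^k,&h^k&=\gamma\big(F(x^k)-F(w^k)\big),
\end{align*}
and let $\hat z^k=z^k-r^k$. For both methods $r^{k+1}=r^k+h^k-g^k$; for \alg{MASHA2}, add up the error updates in \eqref{eq:ef}. Therefore
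\begin{equation}\label{eq:hat}
\hat z^{k+1}=x^k-r^k-h^k,\qquad \E_kh^k=\gamma\big(F(x^k)-F(w^k)\big).
\end{equation}
By \eqref{eq:alg}, $\E_k\hat z^{k+1}=\tau z^k+pw^k-r^k-\gamma F(x^k)$ and $\E_kw^{k+1}=pz^k+\tau w^k$. Adding these, we get
\[
\hat z^{k+1}+w^{k+1}=\hat z^k+w^k-\gamma F(x^k)+\xi^k,\qquad
\xi^k=(\E_kh^k-h^k)+(w^{k+1}-\E_kw^{k+1}).
\]
Let $\Phi_k(u)=\|\hat z^k-u\|^2+\|w^k-u\|^2$. The function $\Phi_{k+1}-\Phi_k$ is affine with gradient $-2(\xi^k-\gamma F(x^k))$. So, for all $u$,
\begin{equation}\label{eq:id}
\boxed{\;\Phi_{k+1}(u)-\Phi_k(u)=\Phi_{k+1}(x^k)-\Phi_k(x^k)+2\la\xi^k-\gamma F(x^k),\,x^k-u\ra.\;}
\end{equation}

\subsection{The estimate}

Put $A=\nl{z-x}$, $W=\nl{w-x}$ and
\[
D=\tau A^2+pW^2,\qquad S=\sum_k\lambda^{-k}\,\E\big[\Phi_{k+1}(x^k)-(1-\gamma\mu)\Phi_k(x^k)\big].
\]
The identity $\tau\|a\|^2+p\|b\|^2=\|\tau a+pb\|^2+\tau p\|a-b\|^2$ and the definition of $x^k$ give
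\begin{equation}\label{eq:D}
D=\gamma^2\nl{F(w)}^2+\tau p\,\nl{z-w}^2 .
\end{equation}

\begin{lemma}\label{lem:key}
Under the hypotheses of either theorem, if $\gamma\mu\le\min\{\tau,p/2\}$, then $S\le0$. If $\mu=0$, then $S\le-\frac34D$.
\end{lemma}

\begin{proof}
By \eqref{eq:hat} and the rule for $w^{k+1}$,
\begin{equation}\label{eq:step}
\E_k\Phi_{k+1}(x^k)=\E_k\|r^k+h^k\|^2+p\|z^k-x^k\|^2+\tau\|w^k-x^k\|^2 .
\end{equation}
Also $\sum_k\lambda^{-k}\E\Phi_k(x^k)=\nl{z-x-r}^2+W^2\ge A^2-2A\nl r+W^2$. Hence
\begin{equation}\label{eq:S}
S\le\nl{r+h}^2+2A\nl r-(\tau-\gamma\mu)A^2-(p-\gamma\mu)W^2 .
\end{equation}
It remains to bound the first two terms.

\emph{Unbiased compressors.} Here $r=0$. By \eqref{eq:Q}, independence of the devices, and $2\la a,b\ra\le\|a\|^2+\|b\|^2$,
\begin{equation}\label{eq:h}
\begin{aligned}
\E_k\|h^k\|^2&\le\frac{\gamma^2q^\serv}{M^2}\Big(\sum_mq_m^\dev\|\Delta_m^k\|^2+\sum_{m\ne l}\la\Delta_m^k,\Delta_l^k\ra\Big)\\
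&\le\gamma^2C_q^2\|w^k-x^k\|^2\le\frac p4\|w^k-x^k\|^2 .
\end{aligned}
\end{equation}
The two terms are thus at most $\frac p4W^2$, and both claims follow from \eqref{eq:S}.

\emph{Contractive compressors.} Since $\mu\le\tilde L$, we have $1-\lambda\le\gamma\tilde L\le1/(3\delta^\serv\delta^\dev)$, so Lemma~\ref{lem:ef} applies on the devices and on the server. Let $B=\gamma\tilde LW$. The input of device $m$ has norm at most $\gamma L_mW$. Averaging over $m$ gives
\[
\nl h\le B,\qquad \nl{\tfrac1M\textstyle\sum_me_m}\le(3\delta^\dev-1)B,\qquad \nl{\bar g}\le6\delta^\dev B .
\]
The input of the server is $\bar g$, so $\nl e\le(3\delta^\serv-1)\,6\delta^\dev B$. In total,
\[
\nl r+\nl h\le18\,\delta^\serv\delta^\dev B\le\tfrac16\sqrt p\,W .
\]
By Young's inequality and $\tau\ge\frac12$,
\[
\nl{r+h}^2+2A\nl r\le\nl{r+h}^2+8\nl r^2+\tfrac\tau4A^2\le\tfrac p4W^2+\tfrac\tau4A^2=\tfrac14D .
\]
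Both claims follow from \eqref{eq:S}, because here $\gamma\mu\le p/2\le\tau/2$.
\end{proof}

\subsection{Strongly monotone case}

In cases (SM) and (NM) alike, $\la F(x^k),x^k-z^*\ra\ge\mu\|x^k-z^*\|^2$. Moreover, $\Phi_k(z^*)\le2\Phi_k(x^k)+4\|x^k-z^*\|^2$. Take $u=z^*$ in \eqref{eq:id}, add $\frac{\gamma\mu}2\Phi_k(z^*)$ to both sides, and use $\E_k\xi^k=0$:
\[
\E\big[\Phi_{k+1}(z^*)-\lambda\Phi_k(z^*)\big]\le\E\big[\Phi_{k+1}(x^k)-(1-\gamma\mu)\Phi_k(x^k)\big].
\]
Multiplying by $\lambda^{-k}$ and summing gives
\begin{equation}\label{eq:tel}
\lambda^{1-K}\,\E\Phi_K(z^*)-2\lambda R^2\le S .
\end{equation}
For $\gamma\mu\le\min\{\tau,p/2\}$ we have $S\le0$, so $\E\Phi_K(z^*)\le2\lambda^KR^2$. This is the (SM) bound of Theorem~\ref{th:2} and the first (SM) bound of Theorem~\ref{th:1}. \qed

\subsection{Monotone case}

Let $N=\sum_k\xi^k$. Sum \eqref{eq:id} over $k$, drop $\Phi_K(u)\ge0$, and use monotonicity. For every $u\in\mathcal C$,
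\[
2\gamma K\la F(u),\bar x^K-u\ra\le\Phi_0(u)+2\la N,z^0-u\ra+\sum_k\Big[\Phi_{k+1}(x^k)-\Phi_k(x^k)+2\la\xi^k,x^k-z^0\ra\Big].
\]
The first two terms on the right are at most $4\Omega^2+\frac12\|N\|^2$. The sum does not depend on $u$ and has mean $S$. Hence
\[
2\gamma K\,\E\Gap(\bar x^K)\le4\Omega^2+\tfrac12\E\|N\|^2+S .
\]
Given the past, the two parts of $\xi^k$ are centered and independent. The first has variance at most $\frac p4\|w^k-x^k\|^2$: this follows from \eqref{eq:h} for \alg{MASHA1}, and the first part vanishes for \alg{MASHA2}. The second has variance $\tau p\|z^k-w^k\|^2$. Orthogonality of martingale differences and \eqref{eq:D} give $\E\|N\|^2\le\frac14D+D$. By Lemma~\ref{lem:key}, $\frac12\E\|N\|^2+S\le(\frac58-\frac34)D\le0$. \qed

\subsection{Non-monotone case}

With $\lambda=1$, inequality \eqref{eq:tel} and Lemma~\ref{lem:key} give $\frac34D\le2R^2$. By \eqref{eq:D}, $\gamma^2\sum_k\E\|F(w^k)\|^2\le D\le3R^2$. \qed

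\subsection{Strongly monotone case with small $\tau$}

Only the second (SM) bound of Theorem~\ref{th:1} remains. It is needed just for $\tau<\gamma\mu$, which the original proof does not cover. The idea is to compare $x^k$ with $z^{k+1}$ instead of $z^k$.

Let $t=\gamma\mu\le p/2$, $a_k=\E\|z^k-z^*\|^2$ and $b_k=\E\|w^k-z^*\|^2$. By \eqref{eq:id}, \eqref{eq:step} and \eqref{eq:h},
\[
a_{k+1}+b_{k+1}\le a_k+b_k-\E\big[2t\|x^k-z^*\|^2+\tfrac{3p}4\|w^k-x^k\|^2\big].
\]
Since $z^{k+1}=x^k-h^k$, the bound \eqref{eq:h} also gives
\[
\tfrac t2(a_{k+1}+b_k)\le\E\big[2t\|x^k-z^*\|^2+t\big(1+\tfrac p4\big)\|w^k-x^k\|^2\big].
\]
We have $t(1+\frac p4)\le\frac{3p}4$. Adding the two inequalities, we see that $V_k=(1+\frac t2)a_k+b_k$ satisfies
\[
V_{k+1}\le a_k+\big(1-\tfrac t2\big)b_k\le V_k/\big(1+\tfrac t2\big).
\]
Finally, $a_K+b_K\le V_K$ and $V_0=(2+\frac t2)R^2\le\frac94R^2$. \qed

\end{document}
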